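\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{A Short Proof of the Gradient Dichotomy for Solution Sets of Quasiconvex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of V.~I.~Ivanov on the minimizers of a continuously differentiable quasiconvex function over a convex set: either the gradient vanishes at all of them, or it vanishes at none and has the same direction at all of them. A single inequality between difference quotients shows that all minimizers have the same set of directions with nonpositive derivative. This set is a half-space or the whole space, and these are the two alternatives. The proof uses neither a theorem of the alternative nor a connectedness argument. We also deduce Ivanov's characterizations of the solution set in terms of a known solution, and compare the proof with the original one.
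\end{abstract}

\section{Introduction}

Mangasarian \cite{man88} showed in 1988 that the gradient of a smooth convex objective function is the same at all solutions of a convex program, and that one solution therefore determines the others. Burke and Ferris \cite{bur91} continued this study for nonsmooth convex programs. Under weaker convexity assumptions the length of the gradient may vary over the solution set. Results on its direction were obtained by Jeyakumar and Yang \cite{jey95} for pseudolinear programs and by Ivanov \cite{iva13} for pseudoconvex ones.

Quasiconvex programs were treated by means of subdifferentials by Penot \cite{pen03} and by Suzuki and Kuroiwa \cite{suz15,suz17}. Ivanov \cite{iva18} gave characterizations that involve only the gradient. They rest on his main result, a dichotomy: on the solution set, the gradient is either identically zero, or nowhere zero and of constant direction. The delicate point is to exclude that stationary and nonstationary solutions occur together, since a stationary point of a quasiconvex function need not be an unconstrained minimizer.

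In this paper, we prove the dichotomy under its original hypotheses, directly from the definitions and without treating stationary solutions separately. Section~\ref{s2} contains this proof and the resulting characterizations. In Section~\ref{s3} we explain which steps of the original argument are removed; one of them is incomplete in \cite{iva18}.

\section{The Solution Set of a Quasiconvex Program}\label{s2}

Let $\Gamma\subseteq\R^n$ be open and convex, and let $S$ be a convex subset of $\Gamma$. For a function $f:\Gamma\to\R$ we study the problem

\bigskip
Minimize $f(x)\quad$ subject to $\quad x\in S$. \hfill (P)
\bigskip

\noindent
Its set of global solutions is denoted by $\bar S$ and, as in \cite{iva18}, is assumed to be nonempty. Wherever $\nabla f(x)\ne0$, we write $\nu(x):=\nabla f(x)/\norm{\nabla f(x)}$ for the normalized gradient.

\begin{definition}
The function $f$ is \emph{quasiconvex} on $\Gamma$ if
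\[
f((1-t)x+ty)\le\max\{f(x),f(y)\}\qquad\text{whenever } x,y\in\Gamma,\ t\in[0,1].
\]
\end{definition}

For such a function $\bar S$ is convex: a point between two solutions is feasible, and its value does not exceed the optimal one.

The following dichotomy is \cite[Lemma 2.6]{iva18}.

\begin{theorem}\label{th1}
If $f$ is continuously differentiable and quasiconvex on $\Gamma$, then exactly one of the following statements is true:

{\rm (I)} $\nabla f$ vanishes nowhere on $\bar S$, and $\nu$ is constant on $\bar S$;

{\rm (II)} $\nabla f$ vanishes everywhere on $\bar S$.
\end{theorem}

\begin{proof}
We show that the set
\[
H(x):=\{d\in\R^n\mid\nabla f(x)^Td\le0\}
\]
is the same for all $x\in\bar S$. Let $x,y\in\bar S$ and $d\in H(y)$. Fix $t\in(0,1)$ and put $z=(1-t)x+ty$, so that $f(x)=f(y)=f(z)$. For small $s>0$ we have $y+sd\in\Gamma$ and $z+std=(1-t)x+t(y+sd)$. Hence, by quasiconvexity,
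\begin{equation}\label{key}
\frac{f(z+std)-f(z)}{s}\le\max\Big\{0,\ \frac{f(y+sd)-f(y)}{s}\Big\}.
\end{equation}
As $s\downarrow0$, the left side tends to $t\,\nabla f(z)^Td$ and the right side tends to $0$. Thus $\nabla f(z)^Td\le0$. Now let $t\downarrow0$. Then $z\to x$, and the continuity of $\nabla f$ gives $d\in H(x)$. So $H(y)\subseteq H(x)$, and equality follows by symmetry.

If the common set is $\R^n$, then (II) holds. Otherwise no gradient on $\bar S$ is zero, the common set is a half-space, and $\nu(x)$ is its outward unit normal for every $x\in\bar S$. This is (I). The two statements exclude each other because $\bar S\ne\emptyset$.
\end{proof}

\begin{remark}
Of the smoothness of $f$, the proof uses only G\^ateaux differentiability at the points of $\bar S$ and the continuity of $\nabla f$ along segments in $\bar S$. In particular, for $f$ quasiconvex on $\Gamma$ it suffices that the gradient exist and be continuous on the feasible set. This variant is invoked in \cite[Example 3]{iva18b}.
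\end{remark}

The openness of $\Gamma$ allowed us to move $y$ in an arbitrary direction. It cannot be dropped.

\begin{example}\label{ex1}
Let $f(x_1,x_2)=-x_1x_2$ and $S=[0,1]\times\{0\}$. The function is quasiconvex on the closed nonnegative quadrant, since each of its lower level sets there is either the quadrant or a convex set $\{x\mid x_1>0,\ x_2\ge c/x_1\}$ with $c>0$. We have $\bar S=S$ and $\nabla f(x_1,0)=(0,-x_1)$. So the gradient vanishes at the origin, while $\nu=(0,-1)$ at every other solution.
\end{example}

We turn to the characterizations. Fix $\bar x\in\bar S$, and put
\begin{gather*}
a(x):=\nabla f(\bar x)^T(x-\bar x),\qquad b(x):=\nabla f(x)^T(\bar x-x),\\
N:=\{x\in S\mid\nabla f(x)\ne0\}.
\end{gather*}
When $\bar x\in N$, the sets introduced in \cite{iva18} can be written as
\begin{align*}
\hat S_1&:=\{x\in N\mid a(x)=0,\ \nu(x)=\nu(\bar x)\},\\
\hat S_2&:=\{x\in N\mid a(x)\le0,\ \nu(x)=\nu(\bar x)\},\\
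S_1&:=\{x\in N\mid b(x)=0\},\\
S_2&:=\{x\in N\mid b(x)\ge0\},\\
S_3&:=\{x\in N\mid b(x)=a(x)\},\\
S_4&:=\{x\in N\mid b(x)\ge a(x)\},\\
S_5&:=\{x\in N\mid b(x)=a(x)=0\}.
\end{align*}
The next statement combines Theorems 2.1 and 2.3 of that paper.

\begin{theorem}\label{th2}
If $f$ is continuously differentiable and quasiconvex on $\Gamma$, and $\bar x\in\bar S$ satisfies $\nabla f(\bar x)\ne0$, then
\[
\bar S=\hat S_1=\hat S_2=S_1=S_2=S_3=S_4=S_5.
\]
\end{theorem}

\begin{proof}
All seven sets contain $\bar S$. Indeed, if $x\in\bar S$, then $f$ is constant on the segment $[\bar x,x]$, so $a(x)=b(x)=0$. Theorem~\ref{th1} gives $x\in N$ and $\nu(x)=\nu(\bar x)$.

All seven sets are contained in $S_2$. Since $\bar x$ minimizes $f$ on the convex set $S$, we have $a\ge0$ on $S$, which settles $S_1,\dots,S_5$. For $x$ in $\hat S_1$ or $\hat S_2$, the equality $\nu(x)=\nu(\bar x)$ gives
\[
b(x)=-a(x)\,\norm{\nabla f(x)}/\norm{\nabla f(\bar x)}\ge0.
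\]

It remains to show that $S_2\subseteq\bar S$. Let $x\in S_2$. For small $\delta>0$ the point $w=\bar x+\delta\nabla f(x)$ lies in $\Gamma$, and
\[
\nabla f(x)^T(w-x)=b(x)+\delta\norm{\nabla f(x)}^2>0.
\]
So $f$ exceeds $f(x)$ somewhere on $[x,w]$, and quasiconvexity forces $f(w)>f(x)$. Letting $\delta\downarrow0$, we get $f(\bar x)\ge f(x)$. Hence $x\in\bar S$.
\end{proof}

\begin{definition}
A differentiable function $f$ is \emph{pseudoconvex at} $x\in\Gamma$ if $\nabla f(x)^T(y-x)<0$ for every $y\in\Gamma$ with $f(y)<f(x)$.
\end{definition}

Put $\tilde S:=\{x\in S\mid\nabla f(x)=0\}$. The case of a stationary known solution is \cite[Theorem 2.2]{iva18}, and we deduce it from the dichotomy in the same way as that paper does.

\begin{theorem}\label{th3}
If $f$ is continuously differentiable and quasiconvex on $\Gamma$, and $\bar x\in\bar S$ satisfies $\nabla f(\bar x)=0$, then $\bar S\subseteq\tilde S$. Equality holds if $f$ is also pseudoconvex at each point of $S\setminus\bar S$.
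\end{theorem}

\begin{proof}
Alternative (I) of Theorem~\ref{th1} fails at $\bar x$, so (II) gives the inclusion. If $x\in S\setminus\bar S$, then $f(\bar x)<f(x)$. Pseudoconvexity at $x$ then gives $b(x)<0$, so $x\notin\tilde S$.
\end{proof}

\section{Comparisons}\label{s3}

The three theorems above are Ivanov's; our contribution is the proof of Theorem~\ref{th1}. The only earlier argument for it that we know is the one in \cite{iva18}. Our numbering and comments refer to the arXiv text of May 2018. We have not consulted the journal version \cite{iva19}.

That argument has three stages.
\begin{enumerate}
\item For nonstationary solutions $x$ and $y$, it is shown by contradiction that $\nabla f(x)^Td<0$ implies $\nabla f(y)^Td\le0$ \cite[Lemma 2.3]{iva18}. The two points are moved in opposite directions, and quasiconvexity is applied at their midpoint.
\item Gordan's theorem of the alternative turns this implication into $\nu(x)=\nu(y)$ \cite[Lemmas 2.4 and 2.5]{iva18}. Up to here the gradient need not be continuous.
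\item To exclude that a segment of solutions contains both stationary and nonstationary points, both kinds of points are claimed to form closed sets, and the connectedness of the segment is used \cite[Lemma 2.6]{iva18}.
\end{enumerate}

The idea of perturbing a segment of solutions and applying quasiconvexity at an interior point comes from the first stage. There $f$ must strictly decrease at both ends, and a zero gradient cannot guarantee this. In \eqref{key} only one end moves, and $f$ is allowed to increase there by $o(s)$. A zero gradient is therefore covered along with all others. The conclusion is an equality of the sets $H(x)$, which makes the second and third stages unnecessary.

This also fills a gap in the third stage. In \cite{iva18}, the closedness of the set of nonstationary points is obtained by passing to the limit in $\nabla f/\norm{\nabla f}$. That presupposes that the gradient at the limit point is nonzero, which is the claim to be proved. In Example~\ref{ex1} the solution set is convex, the gradient is continuous, and $\nu$ is constant on the nonstationary solutions, yet these do not form a closed set. So these facts alone do not suffice. Quasiconvexity has to be used again, and \eqref{key} does this at the stationary solution itself.

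Deriving characterizations from an object shared by the solutions is Mangasarian's method \cite{man88}. Suzuki and Kuroiwa \cite{suz15} apply it to essentially quasiconvex programs through an invariance property of the Greenberg--Pierskalla subdifferential. Here the shared object is $H(x)$, and essential quasiconvexity is not required.

Finally, the last paragraph of the proof of Theorem~\ref{th2} is the classical argument that a differentiable quasiconvex function is pseudoconvex at its nonstationary points; see \cite{arr61,cro82}. It appears in the proofs of both Theorem 2.1 and Theorem 2.3 of \cite{iva18}. We have only arranged the inclusions so that it is needed once.

\end{document}
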